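# A Sharp Sixty-Degree Threshold for Mirror-Symmetric, Order-Preserving Range-Only Bearing Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A range-only bearing estimator maps a static planar landmark while storing a single angle. We determine how much the agent must turn for such an estimator to converge from almost every initial guess, given exact measurements. Consider estimators that keep a correct estimate correct, preserve the cyclic order of estimates, and treat the two sides of the line of motion alike. On one periodic motion along two lines $60^\circ$ apart, every such estimator fails for at least one third of all initial bearings. Conversely, suppose that the lines of motion in every window of fixed length spread over at least a fixed angle larger than $60^\circ$, and that the steps are sufficiently small relative to the range. Then an explicit estimator of this kind converges exponentially from all initial bearings but one. In terms of the velocity Gramian, the threshold is condition number $3$. At or below $60^\circ$, a continuous order-preserving estimator needs a preferred sense of rotation. With such a preference, and sufficiently small steps, any prescribed positive spread suffices.

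## I. Introduction

Mobile agents with acoustic or ultra-wideband sensors often have to map landmarks from distances and odometry alone. Two consecutive ranges determine a planar landmark only up to reflection in the line of motion. This flip ambiguity is also familiar from network localization [1], and it disappears from the data as soon as the agent turns. A recursive estimator with little memory may nevertheless be unable to exploit the turn.

With enough memory the problem is well understood. Adaptive estimators [2] and Kalman filters for linear reformulations [3], [4] converge globally under persistent excitation. An equivariant filter has performed well in experiments without landmark initialization [5]. All of these store several numbers per landmark.

Marcantoni, Jayawardhana and Bunte [6] proposed to store only the bearing, and their approach has since been used in formation control [7]. They identify the mirror attractor on straight paths and state semi-global convergence on curved ones. The classical topological obstruction [8] rules out continuous global stabilization on a circle, but it is compatible with a single exceptional initial state. For the related problem of attitude estimation from scalar measurements, [9] gives sufficient conditions for almost-global convergence, and explicit regions of attraction, for a particular filter. We know of no earlier necessary and sufficient excitation condition for a whole class of bearing estimators.

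In this paper, we give such a condition for the noise-free planar model of [6]. For consistent, order-preserving, mirror-symmetric estimators and sufficiently small steps, almost-global convergence can be guaranteed exactly when the guaranteed spread of the headings exceeds $60^\circ$. Across this threshold, the best worst-case fraction of failing initial bearings jumps from $0$ to $1/3$. The lower bound comes from an equilateral configuration, and the matching estimator combines contraction near the true bearing with expansion far from it. Giving up the symmetry removes the threshold, although no continuous order-preserving estimator serves all spreads at once. We also give a counterexample to the curved-path statement in the April 2023 version of [6].

Two ingredients have antecedents. That an equivariant map cannot resolve a symmetric input is Curie's principle; see [10] for a recent use. Reshaping a correction on the circle to destabilize unwanted equilibria is known from synchronization [11].

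Section II sets up the problem. Section III proves the lower bounds and Section IV constructs the matching estimators. Section V examines the estimator of [6] and the gradient estimator, and Section VI concludes.

## II. Preliminaries and Problem Formulation

Angles belong to $\mathbb S=\mathbb R/2\pi\mathbb Z$, and $|x|_\circ\in[0,\pi]$ is the distance from $x$ to $2\pi\mathbb Z$. We write $v(\theta)=(\cos\theta,\sin\theta)^\top$ and $x_+=\max(x,0)$.

### A. System description and problem formulation

As in [6], the position $p$ of the agent and its range $y$ to the landmark $l^*\in\mathbb R^2$ satisfy
$$p(k+1)=p(k)+Tu(k),\qquad y(k)=\|l^*-p(k)\|. \tag{1}$$
Write $Tu=s\,v(\psi)$, with step length $s$ and heading $\psi$, and $l^*-p=y\,v(\theta^*)$. We assume $0<s\le y/2$ throughout. A *bearing estimator* is a recursion on $\mathbb S$,
$$\theta(k+1)=f(\theta(k),d(k)),\qquad d(k)=\big(p(k),u(k),y(k),y(k+1)\big). \tag{2}$$
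Its error is $e=\theta-\theta^*$. For a given motion and landmark, the *exceptional set* $E$ consists of those $\theta(0)$ for which $|e(k)|_\circ$ does not tend to zero.

By the law of cosines, $d(k)$ determines $\alpha=|\theta^*(k)-\psi(k)|_\circ$. The two *candidates* $\psi\pm\alpha$ are the true bearing and its mirror image, and they produce the same data. A point at range $y$ and bearing $\theta$ has, after the step, the bearing
$$\tau(\theta)=\theta+\arg(1-z),\qquad z=(s/y)\exp\big(\mathrm i(\psi-\theta)\big).$$
Since $\tau'=\operatorname{Re}\frac1{1-z}$, the map $\tau$ is increasing and
$$|\tau(\theta)-\theta|\le 2s/y,\qquad |\tau'(\theta)-1|\le 2s/y. \tag{3}$$

We call the estimator (2):

- *consistent* if $f(\theta,d)=\tau(\theta)$ at both candidates;
- *order-preserving* if each $f(\cdot,d)$ has a nondecreasing lift $G:\mathbb R\to\mathbb R$ with $G(\theta+2\pi)=G(\theta)+2\pi$;
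- *symmetric* if $f(2\psi-\theta,d)=2\psi-f(\theta,d)$.

Consistency says that a correct estimate stays correct. Order preservation is automatic when (2) comes from integrating $\dot\theta=\Phi(\theta,p,u,y,\dot y)$ over a step, with $\Phi$ continuous and Lipschitz in $\theta$, because solutions of a scalar equation cannot cross. Symmetry holds whenever the update is independent of the choice of orthonormal frame, including its handedness, because reflection in the line of motion leaves $d$ unchanged. None of the three properties requires $f$ to be continuous.

**Assumption 2.1.** The numbers $\sigma\in(0,\pi/2]$, $h\in(0,1/2]$ and the integer $N\ge4$ are such that, for every $k$:

1. $s(k)\le h\,y(k)$;
2. the headings $\psi(k),\dots,\psi(k+N-1)$, taken modulo $\pi$, lie in no arc of length less than $\sigma$.

We denote by $\mathcal M(\sigma,N,h)$ the class of motions, each with its landmark, that satisfy this assumption.

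**Almost-Global Bearing Estimation Problem:** Find an estimator (2) such that, for every motion in $\mathcal M(\sigma,N,h)$, the error $e\equiv0$ is a Lyapunov stable solution and $E$ has measure zero.

### B. Shuttle motions and excitation

Fix a base point $p$, a range $y$ at $p$, and a step length $s\le y/3$. A *trip* along $\psi$ is the step $s\,v(\psi)$ followed by the step back to $p$. Its data depend on the landmark only through $\alpha$, so it acts on the estimate by a map $g_{\psi,\alpha}:\mathbb S\to\mathbb S$.

If $f$ is consistent, $g_{\psi,\alpha}$ fixes both candidates, since either could be the true bearing. Suppose that $f$ is also order-preserving and $0<\alpha<\pi$. The nondecreasing lift that fixes $\psi-\alpha$ maps $[\psi-\alpha,\psi-\alpha+2\pi]$ into itself, so it fixes $\psi+\alpha$ too. This lift is continuous if $f$ is.

A *shuttle* alternates forever between trips along two distinct lines. Its *angle* is the angle between these lines, taken in $(0,\pi/2]$. A shuttle of angle at least $\sigma$ belongs to $\mathcal M(\sigma,N,h)$ whenever $s\le hy/(1+h)$.

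**Lemma 2.1.** *Let $W(k)=\sum_{j=k}^{k+N-1}u(j)u(j)^\top$. If every $W(k)$ has condition number at most $\kappa$, then item 2 of Assumption 2.1 holds with $\sigma=2\operatorname{arccot}\sqrt\kappa$. If $4$ divides $N$, then on a shuttle of angle $\sigma$ the condition number is exactly $\cot^2(\sigma/2)$.*

**Proof.** Suppose that the headings modulo $\pi$ lie in an arc of length $\sigma'<2\operatorname{arccot}\sqrt\kappa$. The quadratic form of $W$ is at least $\cos^2(\sigma'/2)\operatorname{tr}W$ along the bisector of this arc, and at most $\sin^2(\sigma'/2)\operatorname{tr}W$ across it. Hence the condition number exceeds $\kappa$. For a shuttle, the bisector and its normal are eigenvectors, and both bounds are equalities with $\sigma'=\sigma$. $\square$

In particular, $\sigma=\pi/3$ corresponds to $\kappa=3$.

## III. Lower Bounds for Bearing Estimators

### A. The equilateral obstruction

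Suppose that the estimate points along the heading and that the candidates lie $120^\circ$ to either side of it. For a consistent, order-preserving estimator, a trip moves this estimate by
$$\chi(\psi)=G_\psi(\psi)-\psi\in[-2\pi/3,\,2\pi/3],$$
where $G_\psi$ is the nondecreasing lift of $g_{\psi,2\pi/3}$ that fixes $\psi\pm2\pi/3$. The data favour neither sign of $\chi$. The next result shows that the estimator must choose one anyway.

Given $\psi_0$, put $\psi_i=\psi_0+2\pi i/3$. The *equilateral shuttle* $S_i$ makes trips along $\psi_i$ and $\psi_{i+1}$, with the landmark at bearing $\psi_{i+2}$. Its angle is $\pi/3$, and both trips have $\alpha=2\pi/3$. At the base point, the arc $A_i=[\psi_i,\psi_{i+1}]$ is exactly the set where $|e|_\circ\ge2\pi/3$.

**Proposition 3.1.** *Let $f$ be consistent and order-preserving.*

1. *If $\chi(\psi_i)\ge0\ge\chi(\psi_{i+1})$, then both trips of $S_i$ map $A_i$ into itself, so $A_i\subseteq E$.*
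2. *If $f$ is also continuous and solves the problem on $\mathcal M(\sigma,N,h)$ for some $\sigma\le\pi/3$, then $\chi$ has the same strict sign for all $p$, $y$, $\psi$ and $0<s\le hy/(1+h)$.*

**Proof.** The lift $G_{\psi_i}$ fixes $\psi_{i+1}$, and $G_{\psi_{i+1}}$ fixes $\psi_i$. By monotonicity,
$$G_{\psi_i}(A_i)\subseteq[\psi_i+\chi(\psi_i),\ \psi_{i+1}],\qquad G_{\psi_{i+1}}(A_i)\subseteq[\psi_i,\ \psi_{i+1}+\chi(\psi_{i+1})].$$
This proves item 1.

Under the hypotheses of item 2, every $S_i$ belongs to the class. Item 1 therefore gives
$$\chi(\psi_i)\ge0\ \Longrightarrow\ \chi(\psi_{i+1})>0.$$
If $\chi(\psi_0)=0$, three applications give $\chi(\psi_0)=\chi(\psi_3)>0$, a contradiction. Thus $\chi$ never vanishes. It is continuous on a connected set of parameters $(p,y,s,\psi)$, so its sign is constant. $\square$

**Proposition 3.2.** *Let $f$ be symmetric, and fix any $p$, $y$ and $0<s\le y/3$.*

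1. *If $f$ is consistent and order-preserving, then on every equilateral shuttle*
$$|e(0)|_\circ\ge2\pi/3\ \Longrightarrow\ |e(2n)|_\circ\ge2\pi/3\quad\text{for all }n\ge0.$$
2. *If $f$ is continuous, but not necessarily consistent or order-preserving, then $E$ is infinite for some shuttle of angle $\pi/3$.*

**Proof.** Both steps of a trip commute with the reflection $\theta\mapsto2\psi-\theta$. Therefore
$$g_{\psi,\alpha}(\psi)\in\{\psi,\psi+\pi\}. \tag{4}$$
In item 1 we have $|\chi|\le2\pi/3$, so (4) forces $\chi\equiv0$. Item 1 of Proposition 3.1 then applies.

For item 2, suppose first that some trip map $g_{\psi,\alpha}$ moves one of its candidates. Place the landmark at that candidate and use the shuttle along $\psi$ and $\psi+\pi/3$. If the error converged, both $\theta(4n)$ and $\theta(4n+2)=g_{\psi,\alpha}(\theta(4n))$ would tend to that candidate. This contradicts continuity, so $E=\mathbb S$.

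Otherwise, every trip map fixes its candidates. For fixed $\psi$, take the lift $G_{\psi,\alpha}(\theta)$ that is continuous in $(\alpha,\theta)\in[0,\pi]\times\mathbb R$ and satisfies $G_{\psi,0}(\psi)=\psi$. Its displacements at $\psi-\alpha$, $\psi$ and $\psi+\alpha$ lie in $\pi\mathbb Z$, depend continuously on $\alpha$, and vanish at $\alpha=0$. Hence it fixes all three points. The lifted period map
$$H=G_{\psi_1,2\pi/3}\circ G_{\psi_0,2\pi/3}$$
of $S_0$ thus fixes $\psi_0$ and $\psi_1$.

If $H(A_0)\subseteq A_0$, then $A_0\subseteq E$. If not, suppose that $H(x)>\psi_1$ for some $x\in A_0$; the case $H(x)<\psi_0$ is analogous. Set $x_0=\psi_1$. The intermediate value theorem gives $x_1\in(\psi_0,x)$ with $H(x_1)=x_0$. Since $H(\psi_0)<x_n<H(x_n)$, it then gives inductively $x_{n+1}\in(\psi_0,x_n)$ with $H(x_{n+1})=x_n$. These distinct points all reach the wrong fixed point $\psi_1$, so they belong to $E$. $\square$

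In item 1, the same motion and the same $120^\circ$ arc defeat every estimator in the class, for every gain and every admissible step length. Yet three of the measured ranges already determine the landmark.

### B. No estimator serves every spread

The next obstruction does not use symmetry.

**Proposition 3.3.** *Let $f$ be continuous and order-preserving, and fix $p$, $y$ and $0<s\le y/3$. Then, on some shuttle, either $e\equiv0$ is not a stable solution or $E$ contains an arc.*

**Proof.** Suppose not. Every trip is part of a shuttle, so every trip map fixes its candidates. Place the landmark at bearing $0$. For $\psi\in(0,\pi)$, let $K_\psi$ be the continuous nondecreasing lift of $g_{\psi,\psi}$ that fixes $0$.

At most one $\psi$ satisfies $K_\psi(x)\ge x$ for all small $x>0$. Indeed, two such headings would give a shuttle whose period map $H$ satisfies $x\le H(x)<\pi$ on some interval $[0,\varepsilon]$. By stability, the orbits of all sufficiently small $x>0$ would remain in that interval. They would be nondecreasing, so $E$ would contain an arc. Likewise, at most one $\psi$ satisfies $K_\psi(x)\le x$ for all $x<0$ near $0$.

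Choose any other $\psi$. There are $x_-<0<x_+$, arbitrarily close to $0$, with
$$K_\psi(x_-)>x_-,\qquad K_\psi(x_+)<x_+. \tag{5}$$
Take them so that the arc $J=[x_-,x_+]$ does not contain $2\psi$ modulo $2\pi$.

Now move the landmark to bearing $2\psi$. The trip along $\psi$ produces the same data as before, so it still maps $J$ into itself. By continuity, (5) persists for the trip along every sufficiently close heading $\psi'\ne\psi$. On the shuttle along $\psi$ and $\psi'$ we thus have $J\subseteq E$, a contradiction. $\square$

## IV. Relative Bearing Estimator Design

For an estimate $\theta$ that is not a candidate, let $a$ and $b$ be the angles from $\theta$ to the first candidate met clockwise and counterclockwise, respectively. Let $\rho=|2\alpha|_\circ$ be the separation of the candidates. All three are computed from $\theta$ and $d$.

Choose $0<\eta\le r\le2\pi/3$ and continuous weights $\omega_\pm:[0,\pi]\to[\lambda,1]$, where $\lambda>0$. The estimator is
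$$\begin{aligned} f(\theta,d)&=\tau(\theta+\gamma\beta),\\ \beta&=\omega_+(\rho)\,(a-r)_+\min(b,\eta)-\omega_-(\rho)\,(b-r)_+\min(a,\eta),\end{aligned} \tag{6}$$
with gain $\gamma>0$ and with $\beta=0$ at the candidates. A candidate repels the estimate when it is farther away than $r$. This repulsion fades as the estimate reaches the candidate on the other side.

Since $|\beta|\le2\pi\min(a,b)$, the estimator is continuous and consistent. Reflection exchanges $a$ and $b$, so it is symmetric when $\omega_+=\omega_-$. For almost every $\theta$,
$$\begin{aligned}\frac{\partial\beta}{\partial\theta}={}&\omega_+\big[\mathbf 1_{a>r}\min(b,\eta)-(a-r)_+\mathbf 1_{b<\eta}\big]\\&+\omega_-\big[\mathbf 1_{b>r}\min(a,\eta)-(b-r)_+\mathbf 1_{a<\eta}\big].\end{aligned} \tag{7}$$
Each bracket lies in $[-2\pi,\eta]$, and they cannot both be negative because $\eta\le r$. Thus $\beta$ is $2\pi$-Lipschitz in $\theta$. We take $\gamma\le1/(4\pi)$, which makes $f(\cdot,d)$ an order-preserving homeomorphism.

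### A. Contraction and expansion analysis

Let $m\in[0,2\pi)$ represent $2(\psi-\theta^*)$, the mirror bearing relative to the true one. Then $\rho=|m|_\circ$, and for $e\in(0,2\pi)$,
$$(a,b)=\begin{cases}(e,\ m-e),&e<m,\\(e-m,\ 2\pi-e),&m<e.\end{cases} \tag{8}$$
Write $\beta=X(e,m)$, with $X$ periodic in $e$. The error, lifted to $\mathbb R$, obeys
$$e(k+1)=F_k\big(e(k)+\gamma X(e(k),m(k))\big), \tag{9}$$
where $F_k(x)=\tau(\theta^*(k)+x)-\tau(\theta^*(k))$. The map $F_k$ fixes $2\pi\mathbb Z$, and $|F_k'-1|\le2h$ by (3).

Call $(m_1,\dots,m_N)$ *spread* if it lies in no closed arc of $\mathbb S$ of length $2\sigma-\eta$. If $8Nh<\eta$, then any $N$ consecutive values of $m$ along a motion in $\mathcal M(\sigma,N,h)$ are spread. Indeed, by (3), in the window starting at $k$ the angle $2\psi(j)-2\theta^*(k)$ is within $4Nh$ of $m(j)$. If the $m(j)$ were not spread, the doubled headings would lie in an arc shorter than $2\sigma$, contrary to Assumption 2.1.

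**Lemma 4.1.** *If $r+3\eta\le2\sigma$, then every spread tuple satisfies*
$$\frac1e\sum_{j=1}^N X(e,m_j)\le-\frac{\lambda\eta^2}{\pi}\qquad\text{for }0<|e|\le r.$$

**Proof.** Let $0<e\le r$. By (8), $a\le r$, so every summand equals $-\omega_-(b-r)_+\min(a,\eta)\le0$. The interval $[e-\eta,\,e+r+\eta]$ has length at most $2\sigma-\eta$, so some $m_j$ lies outside it. There are two cases:

- If $m_j>e+r+\eta$, then $a=e$ and $b-r>\eta$.
- If $m_j<e-\eta$, then $a>\eta$ and $b-r\ge2\pi-2r\ge\eta$.

In both cases $X(e,m_j)\le-\lambda\eta\min(e,\eta)\le-\lambda\eta^2e/\pi$. For $e<0$, apply the reflection $(e,m)\mapsto(-e,-m)$, which exchanges the two terms of $\beta$. $\square$

**Lemma 4.2.** *Let $r+3\eta\le2\sigma$, $r<r'\le2\pi-r$ and $\mu>0$. Put $I=[r'-2\pi,\,r]$ and*
$$q(m)=\operatorname*{ess\,inf}_{r<e<r'}\ \partial_eX(e,m).$$
*Suppose that every spread tuple satisfies*
$$\frac1e\sum_jX(e,m_j)\le-\mu\qquad\text{for }e\in I\setminus\{0\}. \tag{10}$$
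*Then, for all sufficiently small $\gamma$, all $h\le\gamma^2$ and every motion in $\mathcal M(\sigma,N,h)$, the zero error is stable and attracts $I$ exponentially. If every spread tuple also satisfies*
$$\sum_jq(m_j)\ge\mu, \tag{11}$$
*then $E$ is a single point $\theta^\circ$, which depends on the motion, and for $\theta(0)\ne\theta^\circ$,*
$$|e(k)|_\circ\le\frac{C\,(1+\gamma\mu/2)^{-k/N}}{|\theta(0)-\theta^\circ|_\circ}. \tag{12}$$
*Neither $C$ nor the bound on $\gamma$ depends on the motion.*

**Proof.** The constants in $O(\cdot)$ depend only on $N$. Take $8N\gamma^2<\eta$, so that every window is spread, and put $\nu=\gamma\mu/2$.

We have $|X(e,m)|\le2\pi|e|$ and $|F_k(x)-x|\le2\gamma^2|x|$. Hence (9) gives $e(k+j)=(1+O(\gamma))e(k)$ for $0\le j\le N$. Summing (9) over a window and using the Lipschitz bound on $X$, we obtain
$$e(k+N)=e(k)+\gamma\sum_{j=0}^{N-1}X\big(e(k),m(k+j)\big)+O\big(\gamma^2|e(k)|\big).$$
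For small $\gamma$, condition (10) now yields
$$0\le e(k+N)/e(k)\le1-\nu\qquad\text{whenever }e(k)\in I\setminus\{0\}.$$
In particular $e(k+N)\in I$, and iteration proves the first assertion.

For the second, take $e(0)\in[0,2\pi]$. This interval is invariant, because each step is an increasing homeomorphism that fixes its endpoints. By the first assertion, a trajectory that ever leaves $(r,r')$ tends to $0$ or to $2\pi$. So an exceptional trajectory stays in $(r,r')$ at all times.

While two trajectories lie in $(r,r')$, each step multiplies their distance by at least $(1-2\gamma^2)(1+\gamma q(m(k)))$. By (11), each window multiplies it by at least
$$1+\gamma\mu-O(\gamma^2)\ge1+\nu.$$
Hence at most one trajectory is exceptional. The initial errors attracted to $0$ and to $2\pi$ form disjoint, nonempty, relatively open subsets of $[0,2\pi]$. By connectedness, exactly one trajectory is exceptional.

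Finally, let $k_0$ be the first time at which a given non-exceptional trajectory is outside $(r,r')$. Comparison with the exceptional trajectory gives
$$(1+\nu)^{\lfloor k_0/N\rfloor}\,|\theta(0)-\theta^\circ|_\circ\le2\pi.$$
Before $k_0$ we have $|e|_\circ\le\pi$. After $k_0$, the distance to the limit shrinks by a factor $1-\nu\le(1+\nu)^{-1}$ per window. Together these facts give (12). $\square$

### B. Convergence analysis

It remains to choose the weights. We begin with the symmetric case, where the estimator gives almost no weight to data whose candidates are $120^\circ$ or more apart.

**Proposition 4.3.** *Let $\sigma>\pi/3$, and set*
$$r=\frac{2\pi}3,\qquad \eta=\frac{2\sigma-r}5,\qquad \lambda=\frac{\eta}{4\pi N}.$$
*Let $\omega_+=\omega_-=\omega$ equal $1$ on $[0,r-2\eta]$, equal $\lambda$ on $[r-\eta,\pi]$, and be affine in between. For all sufficiently small $\gamma$ and all $h\le\gamma^2$, the symmetric estimator (6) solves the problem on $\mathcal M(\sigma,N,h)$. On each motion, $E$ is a single point and (12) holds for some $\mu>0$ depending only on $\sigma$ and $N$.*

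**Proof.** Take $r'=4\pi/3$. Then $I=[-r,r]$, and Lemma 4.1 gives (10).

To verify (11), let $e\in(r,r')$. If $|m|_\circ\le r-\eta$, then $e$ lies on the long arc between the candidates, with
$$a>\eta,\qquad b>\eta,\qquad a+b=2\pi-|m|_\circ>2r.$$
Both negative terms in (7) vanish, and at least one of $a,b$ exceeds $r$. Therefore $q(m)\ge\omega(|m|_\circ)\,\eta$. For every other $m$ the weight is $\lambda$, so $q(m)\ge-2\pi\lambda$.

The set $\{|m|_\circ\ge r-2\eta\}$ is a closed arc of length $2\pi/3+4\eta=2\sigma-\eta$. Every spread tuple has an entry outside it, and that entry has $q\ge\eta$. Hence
$$\sum_jq(m_j)\ge\eta-2\pi\lambda N=\eta/2.$$
Lemma 4.2 applies with $\mu=\lambda\eta^2/\pi$. $\square$

Combining this design with Section III gives the main result.

**Theorem 4.4.** *Let $N\ge4$ and $\sigma\in(0,\pi/2]$. The following are equivalent:*

1. *$\sigma>\pi/3$.*
2. *For some $h>0$, a consistent, order-preserving, symmetric estimator solves the problem on $\mathcal M(\sigma,N,h)$.*
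3. *For some $h>0$, a continuous symmetric estimator has a finite exceptional set on every motion in $\mathcal M(\sigma,N,h)$.*

*Suppose instead that $4$ divides $N$ and that the heading condition is replaced by $\operatorname{cond}W(k)\le\kappa$ for all $k$. Then items 2 and 3 are each equivalent to $\kappa<3$.*

**Proof.** Proposition 4.3 shows that item 1 implies items 2 and 3. If $\sigma\le\pi/3$, then for every $h$ the class contains all shuttles of angle $\pi/3$ with $s\le hy/(1+h)$. Proposition 3.2 then excludes items 2 and 3.

For the last assertion, use Lemma 2.1. If $\kappa<3$, the class is contained in one with $\sigma>\pi/3$. If $\kappa\ge3$, it contains those same shuttles. $\square$

The fraction $1/3$ in Proposition 3.2 is also sharp. At $\sigma=\pi/3$, choose $r\in[\pi/6,2\pi/3)$, $\eta=(2\pi/3-r)/3$, $\omega_\pm=1$ and $r'=2\pi-r$. For small $\gamma$ and $h\le\gamma^2$, Lemma 4.1 and the first part of Lemma 4.2 give $E\subseteq\{|e(0)|_\circ>r\}$ on every motion in the class. The failing fraction is then at most $1-r/\pi$, which can be made arbitrarily close to $1/3$.

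We now give up symmetry and let the estimator prefer counterclockwise corrections.

**Proposition 4.5.** *Let $\sigma\in(0,\pi/2]$ be arbitrary, and set*
$$r=\eta=\frac\sigma2,\qquad\zeta=\frac\eta{4N},\qquad\omega_+=1,\qquad\omega_-=\lambda=\frac{\zeta}{4\pi N}.$$
*For all sufficiently small $\gamma$ and all $h\le\gamma^2$, the estimator (6) solves the problem on $\mathcal M(\sigma,N,h)$. On each motion, $E$ is a single point and (12) holds for some $\mu>0$ depending only on $\sigma$ and $N$.*

**Proof.** Take $r'=r+\zeta$, and note that $r+2\eta=2\sigma-\eta$. Lemma 4.1 gives (10) on $[-r,r]$. The rest of $I$ is represented by $e\in[r',2\pi-r]$.

For such $e$, some entry of a spread tuple lies outside $[e-r-\eta,\,e+\eta]$. By (8), that entry has $a\ge r+\zeta$ and $b\ge\eta$, so the first term of $\beta$ is at least $\zeta\eta$. For every entry, the first term is nonnegative and the second has size at most $2\pi\eta\lambda$. Thus
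$$\sum_jX(e,m_j)\ge\zeta\eta-2\pi\eta\lambda N=\zeta\eta/2.$$
Dividing by $e-2\pi\in(-2\pi,0)$ gives a value at most $-\zeta\eta/(4\pi)$, which completes (10).

For (11), let $e\in(r,r')$. Then $a\le e<r+\zeta$, so the first bracket in (7) is at least $-\zeta$. The second term of (7) is at least $-2\pi\lambda$. Some entry lies outside $[0,r'+\eta]$, an interval of length at most $r+2\eta$. For that entry $a=e>r$ and $b>\eta$ throughout $(r,r')$, so its first bracket equals $\eta$. Hence
$$\sum_jq(m_j)\ge\eta-N\zeta-2\pi\lambda N\ge\eta/2.$$
Lemma 4.2 applies with $\mu=\min\{\lambda\eta^2/\pi,\ \zeta\eta/(4\pi)\}$. $\square$

By Proposition 3.1, a continuous order-preserving solution cannot avoid such a preference when $\sigma\le\pi/3$. By Proposition 3.3, no single such estimator works for all $\sigma>0$ at a fixed $h$. For several landmarks, both designs run independently with one angle each, provided that the step bound holds for every range.

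## V. Worked Examples

Both examples are verified analytically. No simulation is used.

### A. The estimator of [6] on a square

In our notation, the estimator of [6] is
$$\theta^+=\theta+\frac sy\sin(\theta-\psi)+2\gamma ys\,\operatorname{sign}\big(\sin(\theta-\psi)\big)\big[\cos(\theta-\psi)-\cos\alpha\big]. \tag{13}$$
With $\operatorname{sign}0=0$ it is symmetric, but it is consistent only up to the small-angle approximation. Suppose that its second term is dropped and the exact map $\tau$ is applied after the correction. The result is consistent. It is also order-preserving for $2\gamma ys\le1$, since its slope is nonnegative and its jumps are upward. Item 1 of Proposition 3.2 then applies.

The unmodified recursion (13) can fail even under isotropic excitation. Section III-B of the April 2023 version of [6] states that $e(k)\to0$ on every non-straight trajectory, provided that for some $c\in(0,1)$ and at all times
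$$|\sin(\theta-\psi)|\ge c,\qquad\frac1{2cy^2}<\gamma<\frac{2y-s}{2sy^2}. \tag{14}$$

**Proposition 5.1.** *Let $l^*=(1000,0)^\top$, $p(0)=0$, $s=1$, $\psi(k)=\pi/4+k\pi/2$ and $\gamma=10^{-5}$. This square path has $\operatorname{cond}W(k)=1$ for $N=4$. If $|\theta(0)-\pi|\le0.2$, then the solution of (13) satisfies (14) with $c=1/2$, and $|e(k)|_\circ>\pi-0.25$, for all $k$.*

**Proof.** On the square, $|y-1000|\le2$ and $|\theta^*|<0.0015$. Put $x=\theta-\pi$. While $|x|<\pi/4$, equation (13) reads
$$x(k+1)=x(k)+0.02\,\varphi_k(x(k))+\varepsilon_k,\qquad\varphi_k(x)=\frac{(-1)^{k+1}(1+\cos x)-\sin x}{\sqrt2}.$$
Here $\varepsilon_k$ collects the second term of (13) and the variations of $y$ and $\theta^*$, so
$$|\varepsilon_k|\le\tfrac1{998}+2(0.00004)+0.02(0.0015)<0.0012.$$
Also $|\varphi_k|\le2$ and $|\varphi_k'|\le1$.

Let $k$ be even and $|x(k)|\le0.2$. Then $|x(k+1)-x(k)|\le0.0412$, and
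$$x(k+2)=x(k)-0.02\sqrt2\,\sin x(k)+\varepsilon,\qquad|\varepsilon|\le0.0024+0.02(0.0412)<0.0033.$$
The map $x\mapsto x-0.02\sqrt2\sin x$ is odd and increasing, and $0.02\sqrt2\sin0.2>0.0056$. Hence $|x(k+2)|\le0.2$.

By induction, $|x(k)|\le0.2412<\pi/12$ for all $k$. This gives the error bound and $|\sin(\theta-\psi)|\ge1/2$. The lower and upper gain bounds in (14) are below $1.01\cdot10^{-6}$ and above $9.9\cdot10^{-4}$, respectively. $\square$

Here the estimate and the true bearing always lie on opposite sides of the line of motion. The update jumps across that line, so a bound on its derivative cannot compare the two trajectories.

### B. The gradient estimator

A natural repair is gradient descent on the squared residual. This amounts to using
$$\beta=\sin(\theta-\psi)\big[\cos(\theta-\psi)-\cos\alpha\big]$$
in the first line of (6). In error coordinates,
$$X(e,m)=\tfrac12\big[\sin(2e-m)-\sin e-\sin(e-m)\big].$$

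Place the landmark at bearing $0$ and take the shuttle with headings $(\pi\pm\sigma)/2$ and $h\le\gamma^2$. Then $m=\pi\pm\sigma+O(\gamma^2)$, and the period map is
$$e\mapsto e-2\gamma\sin e\,\big[1-\cos\sigma+2\cos\sigma\cos e\big]+O(\gamma^2).$$
At $e=\pi$ the bracket equals $1-3\cos\sigma$. If $\cos\sigma>1/3$, the bracket is negative on a closed arc centred at $\pi$. For small $\gamma$ the period map is increasing and moves both ends of this arc inward, so the arc is invariant.

The small-gain gradient estimator thus fails on a shuttle of any angle $\sigma<\arccos(1/3)\approx70.5^\circ$, that is, of any condition number above $2$. It does not reach the threshold $3$ attained in Proposition 4.3.

## VI. Conclusion

A curved path is not enough to make a one-angle estimator converge. For consistent, order-preserving, mirror-symmetric estimators with exact measurements and sufficiently small steps, the dividing line is a heading spread of $60^\circ$, or Gramian condition number $3$. A preferred sense of rotation overcomes this limit for any prescribed spread, without an additional state.

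The constructions use small gains and step-to-range ratios that depend on $\sigma$ and $N$, and we have not optimized them. The motions in the general lower bounds reverse direction. It remains open what the threshold is for vehicles that cannot reverse, and whether a symmetric estimator that does not preserve order can guarantee an exceptional set of measure zero when $\sigma\le60^\circ$.
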